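# Decoding Delay of Slepian-Wolf Coding Over Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Gaussian network with $V$ nodes, the sliding window scheme of Yassaee and Aref approaches the cut-set bound within a constant gap and decodes each source block within $V-1$ blocks. We study how far this delay can be reduced by arbitrary codes whose relays have a latency of one block. We derive necessary conditions for multicasting correlated sources with delay $w$, one for each ordered partition of the relays. They show that, for $V\ge4$, delay $V-1$ is necessary for a constant gap even in two-hop networks with one source and one destination. More generally, on acyclic networks of depth $D$ with $2\le D\le w$, the fraction of capacity that can be guaranteed with delay $w$ is exactly $(w-D+1)/w$, up to an additive constant. The same fraction is achievable for multicasting correlated sources. Finally, we find the delay-$w$ capacity, within a constant gap, of every two-hop network with one source and one destination, for every $w\ge2$. All nodes have one antenna, and all constants depend only on $V$ and $w$.

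## I. Introduction

Suppose that several sensors stream correlated measurements through a wireless network, and that a measurement is useful only if it arrives before a deadline. The relays work block by block, so each hop takes one block. This leads to the following question:

*Which sources can be multicast if every source block must be decoded within $w$ blocks, and how large must $w$ be before the deadline costs only a bounded number of bits?*

Yassaee and Aref [1] gave sufficient conditions for multicasting discrete memoryless correlated sources (DMCS) over a network of $V$ nodes. In Gaussian networks, their conditions are within a constant gap of the cut-set bound, which extends a result of [2]. Their decoder arranges the other nodes in an ordered partition and spends one block on each layer, so its delay is at most $V-1$. For independent messages, the same rates are achieved by joint decoding [3] and backward decoding [4], which both wait until the transmission ends. Hou and Kramer [4] identify the small delay as the advantage of the sliding window.

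A line of $V$ nodes needs delay $V-1$ simply because it has $V-1$ hops. In acyclic wireline networks, and in the layered wireless networks of [2], a delay equal to the length of the longest path is enough. One might therefore hope to replace $V-1$ by the depth of the network.

Deadlines have been studied for wireline network coding [5]–[7], where a single unicast already benefits from coding, and for erasure codes on line networks [8]. The delay needed to invert a fixed linear system goes back to [9]. We know of no earlier converse, valid for all codes, that shows an unbounded loss on a Gaussian network at a delay larger than its depth.

In this paper, we first prove necessary conditions for multicasting with a deadline (Theorem 1). They express the fact that the direct link to a destination is shared by all source blocks in transit. We then construct networks of depth $D$ in which, with delay $w$, all the relays together add only a constant to the rate of the direct link (Theorem 2). That rate is a fraction $(w-D+1)/w$ of the capacity at high SNR. For $D=2$, the construction shows that the delay of [1] cannot be reduced by even one block. We prove that the same fraction is achievable on every acyclic network of depth $D$ (Theorem 3). Lastly, we show that the necessary conditions are tight within a constant gap for all two-hop networks with one source and one destination (Theorem 4).

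Section II contains the definitions and Section III the necessary conditions. Sections IV and V give the examples and the matching sufficient conditions. Section VI treats two-hop networks, and Section VII concludes.

## II. Preliminaries and Definitions

### A. Notation

Logarithms are to base 2 and $[x]^+=\max\{x,0\}$. The node set is $\mathcal V$, with $|\mathcal V|=V$. A subscript $[t]$ refers to block $t$. By $O(1)$ we mean a quantity whose absolute value is bounded by a function of $V$ and $w$ alone.

An *ordered partition* $[\mathcal L_1,\dots,\mathcal L_K]$ of a set is a sequence of disjoint subsets that cover it. Unlike [1], we allow empty layers. We write $\mathcal L_{<j}$ and $\mathcal L_{>j}$ for the unions of the layers before and after $\mathcal L_j$.

The channel is
$$Y_v=\sum_{u}h_{u,v}X_u+Z_v,\qquad h_{v,v}=0,$$
with independent $\mathcal{CN}(0,1)$ noises. There is a link from $u$ to $v$ if $h_{u,v}\ne0$. The *depth* of an acyclic network is the number of links in its longest directed path.

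If $\mathbf H$ is the matrix of gains from a set $\mathcal T$ to a set $\mathcal R$, we define
$$\varphi(\mathcal T,\mathcal R)=\log\det(I+\mathbf H\mathbf H^*),\qquad 
\bar C(\mathcal S,d)=\min_{\mathcal W\supseteq\mathcal S,\ d\notin\mathcal W}\varphi(\mathcal W,\mathcal W^C).$$
The function $\varphi$ is non-negative and non-decreasing in both arguments.

### B. Sub-modularity

The following uncrossing argument is standard. It is applied to unfolded networks in [2].

**Lemma 1.** Let $\mathcal T_t,\mathcal N_t\subseteq\mathcal V$ for $1\le t\le K$. Let $\mathcal T^{(k)}$ be the set of nodes lying in at least $k$ of the $\mathcal T_t$, and define $\mathcal N^{(k)}$ likewise. Then
$$\sum_{t=1}^K\varphi(\mathcal T_t,\mathcal N_t^C)\ge\sum_{k=1}^K\varphi\big(\mathcal T^{(k)},(\mathcal N^{(k)})^C\big).$$

*Proof:* For independent $\mathcal{CN}(0,1)$ inputs,
$$\varphi(\mathcal T,\mathcal N^C)=h(X_{\mathcal T^C},Y_{\mathcal N^C})-h(X_{\mathcal T^C})-h(Z_{\mathcal N^C}).$$
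The first term is sub-modular in the pair $(\mathcal T,\mathcal N)$, and the other two are modular. Replace two incomparable pairs by their union and intersection. This does not increase the sum and preserves the multiplicity of every node. It also increases $\sum_t(|\mathcal T_t|+|\mathcal N_t|)^2$, so repetition ends at the stated chain. ∎

### C. Some Arithmetic

For $\tau>0$ and an integer $Q\ge2$, the *digit* of a real number $y$ with unit $\tau$ and base $Q$ is $\lfloor y/\tau\rfloor\bmod Q$. The next lemma lets us use digits as in the deterministic model of [2].

**Lemma 2.** Let $y=x_1+\dots+x_k+z$ be real random variables with $\mathbb Ez^2\le4\tau^2$. Modulo $Q$, the digit of $y$ is the sum of the digits of the $x_i$ plus an integer error $\varepsilon$, where
$$H(\varepsilon)\le\tfrac12\log\big(2\pi e\,((k+2)^2+\tfrac1{12})\big).$$

*Proof:* Take $\varepsilon=\lfloor y/\tau\rfloor-\sum_i\lfloor x_i/\tau\rfloor$. Then $|\varepsilon|\le k+|z|/\tau$, so $\mathbb E\varepsilon^2\le(k+2)^2$. Add an independent uniform variable on $[-\frac12,\frac12]$ and apply the Gaussian entropy bound. ∎

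### D. System Model

The DMCS $U_{\mathcal A}$ has finite alphabets and is observed at the nodes of $\mathcal A$. For other nodes, $U_v$ is constant. The set of destinations is $\mathcal D$.

**Definition 1.** A *code with delay $w$* sends $B$ source blocks of $s_n$ samples in $B+w-1$ channel blocks of $n$ symbols.

- The nodes may share randomness $\Theta$, independent of the sources and noises.
- $X_{v,[t]}$ is a function of $\Theta$, the source blocks of $v$ up to $t$, and the outputs of $v$ in the blocks before $t$.
- Each node has expected power at most one, averaged over the whole transmission.
- Each $d\in\mathcal D$ estimates $U_{\mathcal A,[t]}$ from $\Theta$, its own source, and its outputs up to block $t+w-1$.

The DMCS is *feasible with delay $w$* if, for every $B$, there is a sequence of such codes with $n\to\infty$, $s_n/n\to1$ and vanishing error probability.

For one source node $s$ and one destination $d$, let $C_w$ be the supremum of $H(U_s)$ over sources feasible with delay $w$. Let $C$ be the ordinary capacity.

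We use one coding theorem from the literature, which we state without time sharing.

**Proposition 1** ([1, Theorem 2]). Fix independent inputs and test channels $p(\hat y_v|x_v,y_v)$. Suppose that
$$H(U_{\mathcal S}|U_{\mathcal S^C})<I(X_{\mathcal W};Y_d\hat Y_{\mathcal W^C\setminus d}|X_{\mathcal W^C})-I(Y_{\mathcal W};\hat Y_{\mathcal W}|X_{\mathcal V}Y_d\hat Y_{\mathcal W^C\setminus d})\tag{1}$$
for all $d\in\mathcal D$, all non-empty $\mathcal S\subseteq\mathcal A\setminus\{d\}$, and all $\mathcal W\supseteq\mathcal S$ with $d\notin\mathcal W$. Then the DMCS can reliably be multicast.

*Remark 1.* The scheme of [1, Section V-A] has delay $V-1$ in the sense of Definition 1. Its first $V-1$ blocks carry no source data, so their transcript can be included in $\Theta$. With Gaussian inputs and quantization at the noise level [1, Section VII], the right side of (1) is at least $\varphi(\mathcal W,\mathcal W^C)-V$. The cut-set bound gives $C\le\bar C(s,d)+V\log V$. Hence
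$$C_{V-1}=C+O(1)=\bar C(s,d)+O(1).\tag{2}$$

## III. Ordered-Partition Type Necessary Conditions

In this section we show that ordered partitions, which index the decoders of [1], also index a family of converse bounds.

**Theorem 1.** Suppose that a DMCS is feasible with delay $w$ over a Gaussian network. Let $d\in\mathcal D$ and $\emptyset\ne\mathcal S\subseteq\mathcal V\setminus\{d\}$. Let $[\mathcal L_1,\dots,\mathcal L_K]$ be an ordered partition of $\mathcal V\setminus(\mathcal S\cup\{d\})$ with $K\ge w$. Put
$$\varphi_0=\varphi(\mathcal S,\{d\}),\qquad\varphi_j=\varphi(\mathcal S\cup\mathcal L_{<j},\{d\}\cup\mathcal L_{>j}).$$
Then
$$H(U_{\mathcal S}|U_{\mathcal S^C})\le\varphi_0+\frac1{K-w+1}\sum_{j=1}^K(\varphi_j-\varphi_0)+\kappa,\tag{3}$$
where $\kappa=wV\log(\pi e(2V+6))+2$.

*Proof:* We first make the network deterministic, using a known exact simulation of Gaussian noise by a dithered quantizer [10], [11].

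Let $\lambda=\sqrt2\,\chi_3$, where $\chi_3$ is the length of a standard Gaussian vector in $\mathbb R^3$. The product of $\lambda$ and an independent uniform variable on $[-\frac12,\frac12]$ is $\mathcal N(0,\frac12)$. Let $\theta$ be uniform on $[0,1)$ and independent of $\lambda$. For every real $\sigma$, the number
$$\lambda\big(\lfloor\sigma/\lambda+\theta\rfloor-\theta+\tfrac12\big)\tag{4}$$
is therefore distributed as $\sigma+\mathcal N(0,\frac12)$.

Generate each real coordinate of each channel output by (4), with $\sigma$ the noiseless signal and with a fresh pair $(\lambda,\theta)$. This leaves the joint law of the sources, $\Theta$, the inputs and the outputs unchanged.

Let $\Omega$ consist of $\Theta$, all pairs $(\lambda,\theta)$, and all source blocks of the nodes outside $\mathcal S$. Let $M^t$ denote the first $t$ blocks of $U_{\mathcal S}$. Every signal up to block $t$ is now a function of $(M^t,\Omega)$.

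Next, let $\mu=\lceil2^{\varphi_0/2}\rceil$. At each channel use, define
$$G=\lfloor Y_d\rfloor\bmod\mu,$$
treating real and imaginary parts separately. Thus $G$ records the digits of $Y_d$ that $\mathcal S$ can reach directly, and $H(G)\le\varphi_0+2$. The following lemma, proved in Appendix A, says that revealing $G$ lowers each of our cuts by about $\varphi_0$.

**Lemma 3.** Let $\mathcal T\supseteq\mathcal S$ and $\mathcal R\ni d$ be disjoint. At a channel use with total power $P=\sum_v\mathbb E|X_v|^2$,
$$H(Y_{\mathcal R}|X_{\mathcal T^C},G,\Omega)\le\varphi(\mathcal T,\mathcal R)-\varphi_0+\gamma(P),$$
where $\gamma(P)=V\log(\pi e(2P+6))$.

Put $k=K-w+1$ and let $B$ be a multiple of $k$. Write $\mathbf G$ for the entire sequence of the variables $G$. Then
$$s_nB\,H(U_{\mathcal S}|U_{\mathcal S^C})=H(M^B|\Omega)\le H(\mathbf G)+\sum_{t=0,k,\dots,B-k}H(M^{t+k}|M^t,\mathbf G,\Omega).\tag{5}$$

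Fix $t$, and let $\mathcal T_j=\mathcal S\cup\mathcal L_{<j}$ and $\mathcal R_j=\{d\}\cup\mathcal L_{>j}$. Writing $P_i$ for the total power at channel use $i$, we have
$$\begin{aligned}
H(M^{t+k}|M^t,\mathbf G,\Omega)
&\overset{(a)}\le H(Y_{\mathcal R_1,[t+1]},\dots,Y_{\mathcal R_K,[t+K]}|M^t,\mathbf G,\Omega)+o(n)\\
&\overset{(b)}\le\sum_{j=1}^KH(Y_{\mathcal R_j,[t+j]}|X_{\mathcal T_j^C,[t+j]},\mathbf G,\Omega)+o(n)\\
&\overset{(c)}\le n\sum_{j=1}^K(\varphi_j-\varphi_0)+\sum_i\gamma(P_i)+o(n),
\end{aligned}$$
where $i$ ranges over the blocks $t+1,\dots,t+K$.

Step (a) is Fano's inequality. Node $d$ decodes $M^{t+k}$ by block $t+K$, and its outputs up to block $t$ are determined by $(M^t,\Omega)$.

For (b), note that a node of $\mathcal T_j^C$ lies outside $\mathcal S$ and belongs to each of $\mathcal R_1,\dots,\mathcal R_{j-1}$. Its input in block $t+j$ is therefore determined by $(M^t,\Omega)$ and the earlier terms of the chain rule.

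Step (c) applies Lemma 3 to each symbol.

Each block occurs for at most $\lceil K/k\rceil\le w$ values of $t$. The function $\gamma$ is positive, increasing and concave, and the average of the $P_i$ is at most $V$. Substituting in (5) and letting $n\to\infty$ gives
$$B\,H(U_{\mathcal S}|U_{\mathcal S^C})\le(B+w-1)\big(\varphi_0+2+w\gamma(V)\big)+\frac Bk\sum_{j=1}^K(\varphi_j-\varphi_0).$$
Letting $B\to\infty$ proves (3). ∎

*Remark 2.* An ordinary cut of the network unfolded over $K$ blocks gives $kH(U_{\mathcal S}|U_{\mathcal S^C})\le\sum_{j\ge1}\varphi_j$, up to constants. By Lemma 4 below, this is no stronger than the usual cut-set bound once $w$ reaches the depth. Theorem 1 subtracts $(w-1)\varphi_0$ from the right side, because (5) pays for $\mathbf G$ only once although the decoding windows overlap.

## IV. Networks Whose Relays Cannot Meet the Deadline

We begin with the two-hop case. Take $w$ relays, a large integer $Q$, and the gains
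$$h_{s,j}=Q^{w+1-j},\qquad h_{j,d}=Q^j\quad(1\le j\le w),\qquad h_{s,d}=Q^{w-1}.\tag{6}$$
Without the direct link, this is the diamond network used in [12] to study relay selection. There each relay can forward one base-$Q$ digit, and $w$ digits per real symbol arrive with delay two.

With the direct link, the informal picture changes. The source reaches the lowest $w-1$ digits of the destination directly. Its one remaining digit is heard only by relay 1, whose transmission collides with a fresh direct digit. Relay 2 can resolve this collision, but causes another one a block later. The collisions end only after all $w$ relays have acted in turn.

The next theorem shows that no code avoids this, and extends the example to every depth.

**Theorem 2.** For all integers $2\le D\le w$ and $Q\ge2$, there is an acyclic Gaussian network of depth $D$, with one source, one destination and $V=w(D-1)+2$ nodes, such that
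$$C=2w\log Q+O(1),\qquad C_w=2(w-D+1)\log Q+O(1).$$
The second rate is achieved by the direct link alone.

*Proof:* Put $m=w-D+1$. The relays are the pairs $(c,i)$ with $1\le c\le D-1$ and $1-c\le i\le w-c$. We call $c$ the *color* of the relay. The source has color $0$ and the destination has color $D$. There are two kinds of links.

1. *Bus links.* The *talkers* are $s$, with weight $\alpha_s=Q^m$, and the relays with $0\le i\le m-1$, with $\alpha_{(c,i)}=Q^{i+1}$. The *listeners* are $d$, with weight $\beta_d=1$, and the relays with $1\le i\le m$, with $\beta_{(c,i)}=Q^{1-i}$. A talker $u$ reaches every listener $v$ of strictly larger color, with gain $\alpha_u\beta_v$.

2. *Chain links.* These have gain $Q^w$. They go from $s$ to each *head* $(c,1-c)$, from each *tail* $(c,w-c)$ to $d$, and from $(c,i)$ to $(c,i+1)$ whenever $i<0$ or $m\le i<w-c$.

For $D=2$ this is the network (6).

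**Claim 1.** The depth is $D$.

*Proof of Claim 1.* Give $s$ height $0$ and $d$ height $D$. Give $(c,i)$ height $c+\min\{i,0\}+[i-m]^+$, which lies between $1$ and $D-1$. The height increases along every link. The path $s,(D-1,2-D),\dots,(D-1,0),d$ has $D$ links. □

**Claim 2.** $C_w=2m\log Q+O(1)$.

*Proof of Claim 2.* The direct link achieves $\varphi_0=\log(1+Q^{2m})$. For the converse, apply Theorem 1 with $\mathcal S=\{s\}$, $K=w$ and
$$\mathcal L_j=\{(c,i):c+i=j\}.$$
A chain link goes from $s$ to $\mathcal L_1$, from a layer to the next, or from $\mathcal L_w$ to $d$. Hence the matrix $\mathbf H$ defining $\varphi_j$ contains only bus links.

Extend $\alpha$ and $\beta$ by zeros, and write $\mathbf H=\beta\alpha^{\mathsf T}-\mathbf F$. A non-zero entry of $\mathbf F$ belongs to a talker $(c',i')\in\mathcal L_{<j}$ and a listener $(c,i)\in\mathcal L_{>j}$ with $c'\ge c$. Since $c+i\ge c'+i'+2$, we have $i\ge i'+2$. The entry is therefore $Q^{i'+2-i}\le1$.

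It follows that every singular value of $\mathbf H$ except the largest is at most $\|\mathbf F\|\le V$. The largest is at most $VQ^m$. Thus
$$\varphi_j\le2m\log Q+V\log(1+V^2)$$
for every $j$, and (3) proves the claim. □

**Claim 3.** $C=2w\log Q+O(1)$.

*Proof of Claim 3.* The cut around $d$ gives the upper bound.

For the lower bound, use the real and imaginary parts as two real networks, each scaled to unit power and unit noise. By digit $p$ we mean the base-$Q$ digit with unit $Q^{p-1}$. In each of $B$ channel uses, the source sends
$$Q^{-m}\sum_{p=2-D}^mx_pQ^{p-1},$$
where the $w$ digits $x_p$ are independent and uniform. It is then silent for $w$ uses.

At each time, relay $(c,i)$ reads one digit of its output. A head reads digit $D-c$, a listener reads digit $1$, and any other relay reads digit $w$. At the next time it sends this digit, denoted $u_{c,i}$, with amplitude $u_{c,i}/Q$. A tail uses amplitude $u_{c,i}Q^{m+c-1-w}$ instead. Initially all relays send zero. All amplitudes are below one.

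Let $y_1,\dots,y_w$ be the digits of the destination. Modulo $Q$, and up to the errors of Lemma 2,
$$\begin{aligned}
u_{c,1-c}(t+1)&=x_{1-c}(t),\\
u_{c,i}(t+1)&=x_i(t)+\textstyle\sum_{c'<c}u_{c',i-1}(t)&&(1\le i\le m),\\
u_{c,i}(t+1)&=u_{c,i-1}(t)&&\text{(all other relays)},\\
y_i(t)&=x_i(t)+\textstyle\sum_{c'}u_{c',i-1}(t)&&(1\le i\le m),\\
y_{m+c}(t)&=u_{c,w-c}(t).
\end{aligned}$$
The second and fourth equations give
$$u_{c,i-1}(t)=y_i(t)-u_{c,i}(t+1)-\sum_{c'>c}u_{c',i-1}(t)\qquad(1\le i\le m).\tag{7}$$
Every relay on the right side of (7) lies in a later layer than $(c,i-1)$.

Suppose that all errors and all destination digits up to time $B+w$ are known. We claim that the digits sent by $\mathcal L_j$ up to time $B+j$ are then determined. For $j=w$ this is the last equation. For smaller $j$ it follows by downward induction, from (7) or the third equation. The first and fourth equations now determine all the source digits.

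There are $O(1)$ errors per channel use, each of entropy $O(1)$. The mutual information between the source digits and the destination digits is therefore at least $Bw\log Q-(B+w)\,O(1)$. Coding over independent repetitions and letting $B\to\infty$ proves the claim. □

Claims 1–3 prove the theorem. ∎

Taking $D=2$ and $w=V-2$, and recalling (2), gives the following.

**Corollary 1.** Fix $V\ge4$. With one source and one destination, $C-C_{V-1}$ is bounded over all Gaussian networks with $V$ nodes. In contrast, $C-C_{V-2}$ is unbounded even over networks of depth two.

## V. Feasibility Constraints for Acyclic Networks

We now show that the loss in Theorem 2 is the largest possible.

**Theorem 3.** Consider an acyclic Gaussian network of depth $D$, and let $1\le D\le w$. A DMCS is feasible with delay $w$ if
$$H(U_{\mathcal S}|U_{\mathcal S^C})<\frac{w-D+1}{w}\,\bar C(\mathcal S,d)-V\tag{8}$$
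for every $d\in\mathcal D$ and every non-empty $\mathcal S\subseteq\mathcal A\setminus\{d\}$.

*Proof:* Divide each block into $w$ equal slots. Give source block $t$ the slot numbered $t\bmod w$ in each of the blocks $t,\dots,t+w-1$. Different source blocks receive disjoint channel uses. It is thus enough to multicast one source block in $w$ rounds of $n/w$ symbols.

Form the unfolded network with nodes $(v,t)$, $0\le t\le w$. Join stage $t-1$ to stage $t$ by an independent copy of the Gaussian channel. Also join $(v,t-1)$ to $(v,t)$ by a noiseless link of large capacity $\Gamma$, which represents the memory of $v$. Node $(v,0)$ observes $w$ samples of $U_v$ per channel use, and the destinations are the nodes $(d,w)$.

The outputs of a stage depend only on the inputs of the preceding stage. Any code of length $n/w$ for the unfolded network can therefore be run in our $w$ rounds, one stage at a time.

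Apply Proposition 1 to the unfolded network. On the Gaussian channels, use Gaussian inputs and quantization at the noise level. On the noiseless links, use uniform inputs and no quantization. For a cut $\mathcal W$, put $\mathcal W_t=\{v:(v,t)\in\mathcal W\}$. Each of the $wV$ Gaussian receivers costs at most one bit, so the right side of (1) is at least
$$\Gamma\cdot(\text{number of noiseless links cut})+\sum_{t=1}^w\varphi(\mathcal W_{t-1},\mathcal W_t^C)-wV.$$
For large $\Gamma$, only the cuts with $\mathcal W_0\subseteq\dots\subseteq\mathcal W_w$ need checking. These are handled by the next lemma, proved in Appendix B.

**Lemma 4.** In an acyclic network of depth $D$, with $1\le D\le w$, let $\mathcal W_0\subseteq\dots\subseteq\mathcal W_w$ and $d\notin\mathcal W_w$. Then
$$\sum_{t=1}^w\varphi(\mathcal W_{t-1},\mathcal W_t^C)\ge(w-D+1)\,\bar C(\mathcal W_0,d).$$

For $\mathcal S\subseteq\mathcal W_0$ we have $\bar C(\mathcal W_0,d)\ge\bar C(\mathcal S,d)$. Multiplying (8) by $w$ therefore verifies (1). ∎

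Theorems 2 and 3, together with (2), give the exact worst-case tradeoff.

**Corollary 2.** Let $2\le D\le w$. The largest $\eta$ such that $C_w\ge\eta C-O(1)$ for all acyclic Gaussian networks of depth $D$ with one source and one destination is
$$\eta=\frac{w-D+1}{w}.$$

In particular, a deadline equal to the depth can reduce the high-SNR rate by a factor of $D$.

## VI. Capacity of Two-Hop Networks With a Deadline

A *two-hop network* has a source $s$, a destination $d$ and $N=V-2$ relays. Its only possible links are $s\to i$, $i\to d$ and $s\to d$, with arbitrary complex gains. Let $\ell(h)=\lfloor\log\max\{1,|h|\}\rfloor$ and
$$a_i=\ell(h_{s,i}),\qquad b_i=\ell(h_{i,d}),\qquad g=\ell(h_{s,d}).$$
For a set $\mathcal L$ of relays, let $a(\mathcal L)$ and $b(\mathcal L)$ be the largest $a_i$ and $b_i$ in it. Both are zero for the empty set.

**Theorem 4.** For every two-hop network and every $w\ge2$,
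$$|C_w-2(g+\rho_w)|\le c_0\,wV\log V,$$
where $c_0$ is an absolute constant and
$$\rho_w=\inf_{K\ge w}\ \min_{[\mathcal L_1,\dots,\mathcal L_K]}\ \frac1{K-w+1}\sum_{j=1}^K\big[b(\mathcal L_{<j})+a(\mathcal L_{>j})-g\big]^+.\tag{9}$$
The minimum is over the ordered partitions of the relays.

*Proof:* We start with the converse. Expanding the determinant gives
$$2^{\varphi_j}=|h_{s,d}|^2+\Big(1+\sum_{i\in\mathcal L_{<j}}|h_{i,d}|^2\Big)\Big(1+\sum_{i\in\mathcal L_{>j}}|h_{s,i}|^2\Big).$$
Hence
$$\varphi_j\le2\max\{g,\ b(\mathcal L_{<j})+a(\mathcal L_{>j})\}+\log(20V^2).$$
Also $2g\le\varphi_0\le2g+\log5$ and $K/(K-w+1)\le w$. The upper bound follows from Theorem 1.

For achievability, let $r=\lfloor\rho_w\rfloor$. If $r=0$, the direct link suffices, so assume $r\ge1$.

By *level* $p$ we mean the binary digit of weight $2^{p-1}$. Relay $i$ *reads* the levels $g-a_i<p\le g$ and *writes* the levels $1\le p\le b_i$. A *route* is a sequence of levels $p_0<\dots<p_l$ with
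$$1\le l\le w-1,\qquad p_0\le0<p_1,\qquad p_{l-1}\le g<p_l,$$
together with, for each $1\le j\le l$, a relay that reads $p_{j-1}$ and writes $p_j$. A *bundle* is a set of routes that are consecutive translates of one route and use the same relays. The following lemma is proved in Appendix C.

**Lemma 5.** There are $r$ routes with pairwise disjoint sets of levels, and they can be grouped into at most $2N+3$ bundles.

A bundle occupies intervals of levels $I_0,\dots,I_l$ of equal length. The unused levels in $\{1,\dots,g\}$ form at most $(2N+3)w$ *free* intervals. We regard an interval $\{p+1,\dots,p+k\}$ as a single digit with unit $2^p$ and base $2^k$.

*Reduction to real gains.* The relays rotate their outputs and inputs, and the destination rotates its output, so that all gains become non-negative. This gives two real networks, each scaled to unit power and unit noise. We describe the operations on one symbol position of each block.

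*Encoding.* Message $t$ supplies the digits of the free intervals in block $t$. For each bundle, it also supplies digits $z_0,\dots,z_{l-1}$, and $z_j$ is placed on $I_j$ in block $t+j$. This makes $g+r$ bits in total. The digits placed in a block form a number $x\in[0,2^g)$, and the source sends $x/\max\{1,|h_{s,d}|\}$.

*Relaying.* After scaling, a relay $i$ that is used by some route sees $x$ in noise of standard deviation at most $2^{g+1-a_i}$. Lemma 2 therefore applies to every interval that it reads.

If relay $i$ is assigned to step $j$ of a bundle, it reads the digit on $I_{j-1}$ and places it on $I_j$ in the next block. Its digits form a number $x_i\in[0,2^{b_i})$, and it sends $x_i/|h_{i,d}|$. All amplitudes are below one.

*Decoding.* The destination sees $\min\{1,|h_{s,d}|\}\,x+\sum_ix_i+Z$. If $|h_{s,d}|<1$, then $g=0$, and the factor on $x$ does not affect its digits at positive levels.

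Up to the errors of Lemma 2, the destination reads the free digits directly. On $I_j$ in block $t+j$ it reads $z_{j-1}+z_j$, for $1\le j\le l$, where $z_l=0$. Given the errors, back substitution recovers all digits of message $t$ by block $t+w-1$.

These readings involve $O(Vw)$ errors, each of entropy $O(\log V)$, with absolute implied constants. For uniform digits, the mutual information between the digits of message $t$ and its readings is thus at least $g+r-O(wV\log V)$.

Finally, compress each source block and encode it with its own random codebook of i.i.d. uniform digits. The other codewords then act as i.i.d. interference, so each message sees a memoryless channel with this mutual information. The channel coding theorem, applied to both real networks, completes the proof. ∎

## VII. Conclusions

For constant-gap performance on Gaussian networks, the delay $V-1$ of the sliding window scheme of [1] is optimal among all codes with a relay latency of one block, even in two hops. On acyclic networks of depth $D\le w$, a deadline of $w$ blocks costs a fraction $(D-1)/w$ of the capacity in the worst case, up to an additive constant. For two-hop networks with one source and one destination, the ordered-partition bound determines the whole rate–delay tradeoff within a constant gap.

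We have not optimized the additive constants. For $D>2$, we have also not determined the smallest number of nodes at which the worst-case fraction occurs.

## Appendix A: Proof of Lemma 3

Given $\Omega$, each real coordinate of $Y_{\mathcal R}$ lies in a known translate of $\lambda\mathbb Z$. Add $\lambda\xi$ to it, with a fresh $\xi$ uniform on $[-\frac12,\frac12]$. Call the result $Y'_{\mathcal R}=Y_{\mathcal R}+Z'_{\mathcal R}$. Then
$$h(Y'_{\mathcal R}|X_{\mathcal T^C},G,\Omega)=H(Y_{\mathcal R}|X_{\mathcal T^C},G,\Omega)+|\mathcal R|\,\mathbb E\log\lambda^2.$$
Since $\mathbb E\lambda^{-2}=\frac12$, the last term is positive by Jensen's inequality.

Let $J=\lfloor Y_d/\mu\rfloor$, so that $\lfloor Y_d\rfloor=\mu J+G$. The chain rule gives
$$H(Y_{\mathcal R}|X_{\mathcal T^C},G,\Omega)\le H(J|X_{\mathcal T^C})+h(Y'_d-\lfloor Y_d\rfloor)+h(Y'_{\mathcal R\setminus d}|Y'_d,X_{\mathcal T^C}).\tag{10}$$
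Let $\mathbf H$ be the gain matrix from $\mathcal T$ to $\mathcal R$, and let $\Sigma=I+\mathbf H\mathbf H^*$. Since $\mathcal T\supseteq\mathcal S$, we have $\Sigma_{dd}\ge2^{\varphi_0}$.

*First term.* Let $\nu$ be the contribution of $X_{\mathcal T^C}$ to $Y_d$, so that $\mathbb E|Y_d-\nu|^2\le(P+1)\Sigma_{dd}$. Let $\zeta$ be independent and uniform on the unit square $[0,1)^2$ of $\mathbb C$. Since $|J+\zeta-Y_d/\mu|^2\le2$,
$$\mathbb E|J+\zeta-\nu/\mu|^2\le4+2(P+1)\Sigma_{dd}/\mu^2\le(2P+6)\Sigma_{dd}2^{-\varphi_0}.$$
Therefore
$$H(J|X_{\mathcal T^C})=h(J+\zeta|X_{\mathcal T^C})\le\log\Sigma_{dd}-\varphi_0+\log(\pi e(2P+6)).$$

*Second term.* The fractional part of $Y_d$ is within $1/\sqrt2$ of the center of the unit square. The variable $Z'_d$ is uncorrelated with it and has variance one. The term is thus at most $\log(3\pi e/2)$.

*Third term.* Subtracting the contribution of $X_{\mathcal T^C}$ from $Y'_{\mathcal R}$ leaves
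$$\tilde Y=\mathbf HX_{\mathcal T}+Z_{\mathcal R}+Z'_{\mathcal R}.$$
The three summands are uncorrelated, so
$$\mathbb E\tilde Y\tilde Y^*\preceq P\mathbf H\mathbf H^*+2I\preceq(P+2)\Sigma.$$
Hence the second-moment matrix of $\tilde Y_{\mathcal R\setminus d}-\Sigma_{\mathcal R\setminus d,d}\Sigma_{dd}^{-1}\tilde Y_d$ is at most $P+2$ times the Schur complement of $\Sigma_{dd}$ in $\Sigma$. The term is therefore at most
$$\log\det\Sigma-\log\Sigma_{dd}+(|\mathcal R|-1)\log(\pi e(P+2)).$$

Adding the three bounds in (10) and using $|\mathcal R|+1\le V$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $m=w-D+1$, and let $\delta(v)$ be the length of the longest path ending at $v$. The function $\delta$ increases strictly along links. For $1\le t\le w$, put
$$\mathcal T_t=\{v\in\mathcal W_{t-1}:\delta(v)\ge t-m\},\qquad\mathcal N_t=\{v\in\mathcal W_t:\delta(v)>t-m\}.$$
There is no link from $\mathcal T_t$ to $\mathcal W_t\setminus\mathcal N_t$. Hence
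$$\varphi(\mathcal W_{t-1},\mathcal W_t^C)\ge\varphi(\mathcal T_t,\mathcal W_t^C)=\varphi(\mathcal T_t,\mathcal N_t^C).$$
By Lemma 1, it is enough to show that $\varphi(\mathcal T^{(k)},(\mathcal N^{(k)})^C)\ge\bar C(\mathcal W_0,d)$ for every $k\le m$.

Fix such a $k$ and let $\mathcal W=\mathcal T^{(k)}\cup\mathcal N^{(k)}$. This set omits $d$. It contains $\mathcal W_0$, because $\mathcal W_0\subseteq\mathcal T_t$ for all $t\le m$.

If $v\in\mathcal N_t$ and $\delta(v)<D$, then $t<m+\delta(v)\le w$ and $v\in\mathcal T_{t+1}$. Every node of $\mathcal N^{(k)}\setminus\mathcal T^{(k)}$ therefore has $\delta(v)=D$, and so has no outgoing link. Consequently,
$$\varphi\big(\mathcal T^{(k)},(\mathcal N^{(k)})^C\big)\ge\varphi(\mathcal T^{(k)},\mathcal W^C)=\varphi(\mathcal W,\mathcal W^C)\ge\bar C(\mathcal W_0,d).\qquad∎$$

## Appendix C: Proof of Lemma 5

For $p\le g$, let $f(p)$ be the largest $b_i$ among the relays that read level $p$, or zero if there is none. For $p>g$, including $p=\infty$, let $f(p)=\infty$. The function $f$ is non-negative and non-decreasing.

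Consider unknowns $q_1,\dots,q_{wr}\in\mathbb Z\cup\{\infty\}$ with the constraints
$$q_r\le0,\qquad q_k\le q_{k+1}-1,\qquad q_{k+r}\le f(q_k),\tag{11}$$
for all indices in range. Start with $q_r=0$ and all other unknowns infinite. While some constraint is violated, lower its left side to equal its right side.

The assignment $q_k=k-wr$ satisfies (11), and by monotonicity no unknown ever falls below it. The process therefore stops at a solution. This solution has two properties.

1. Every pair $(k,q_k)$ with $q_k$ finite is obtained from $(r,0)$ by finitely many moves $(k,p)\to(k-1,p-1)$ and $(k,p)\to(k+r,f(p))$, the latter only with $p\le g$.

2. Every finite $q_k$ equals the right side of one of its constraints, since right sides only decrease during the process. Thus $q_k=q_{k+1}-1$ or $q_k\in\{0,b_1,\dots,b_N\}$.

**Claim 4.** $q_{(w-1)r+1}>g$.

*Proof of Claim 4.* Suppose not, and take a sequence of moves that produces this value. Let it apply $f$ exactly $K-1$ times, to the values $y_1,\dots,y_{K-1}$, and let $y_K$ be its final value. All $y_j$ are at most $g$.

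Comparing indices shows that the number of moves of the first kind is $(K-w+1)r-1$. In particular, $K\ge w$. With the convention $f(y_0)=0$,
$$\sum_{j=1}^K[f(y_{j-1})-y_j]^+=(K-w+1)r-1.\tag{12}$$

Let $y'_1\le\dots\le y'_K$ be the $y_j$ in increasing order, and put $f(y'_0)=0$. Since $[\cdot]^+$ is convex, sorting both lists $(f(y_{j-1}))_j$ and $(y_j)_j$ does not increase the sum in (12). The $j$th smallest entry of the first list is at least $f(y'_{j-1})$. Hence
$$\sum_{j=1}^K[f(y'_{j-1})-y'_j]^+<(K-w+1)r.$$

Put each relay in the layer $\mathcal L_j$, where $j$ is the least index below $K$ such that it reads $y'_j$. If there is no such index, put it in $\mathcal L_K$. Then
$$b(\mathcal L_{<j})\le f(y'_{j-1}),\qquad a(\mathcal L_{>j})\le g-y'_j.$$
Substituting this partition in (9) gives $\rho_w<r$, a contradiction. □

For $1\le k\le r$, consider the sequence $q_k,q_{k+r},\dots,q_{k+(w-1)r}$. It starts at a non-positive value and, by Claim 4, ends above $g$. Keep the part from its last non-positive term to its first term above $g$. All kept terms are finite by (11).

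Assign the step from level $p$ to the relay with the largest $b_i$ among those that read $p$, breaking ties by index. By (11), this relay exists and writes the next level. We obtain $r$ routes. They are disjoint, since the finite $q_k$ are distinct.

Call an index $k$ a *break* if
$$q_k\in\{0,\ g,\ b_1,\dots,b_N,\ g-a_1,\dots,g-a_N\}.$$
There are at most $2N+2$ breaks. If $q_k$ is finite and $k$ is not a break, then $q_{k+1}=q_k+1$ by property 2. These two levels lie on the same side of $0$ and of $g$, and they are read by the same relays.

Thus, for $k<r$, route $k+1$ is a translate of route $k$ by one level, with the same relays, unless some break is congruent to $k$ modulo $r$. This leaves at most $2N+3$ bundles. ∎
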